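# A Single Reduction for Navigating Taxonomic Expansions of Entity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expansion graph arranges the entities of a knowledge base by the properties they share with a given set of tuples. Amendola, Cofone, Manna and Ricioppo classified the complexity of deciding whether two tuples lie in the same node of this graph, whether one precedes the other, and whether they are incomparable. When predicates have bounded arity, and entailed facts and summaries are computable in polynomial time, these tasks are complete for NEXP, DEXP and coNEXP, respectively. They become complete for NP, DP and coNP when the number of input tuples is bounded, and tractable when the summaries are also sufficiently small. We give a shorter proof of this classification. One construction replaces the five original reductions, and it needs only the textbook encoding of Turing machines by torus tilings and elementary number theory. It also settles the precedence task for unary tuples, which was left open.

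**Keywords:** nexus of similarity, knowledge bases, domino systems, computational complexity.

## 1. Introduction

### 1.1 Context

A few example entities usually suggest several generalizations, and these need not form a chain. Amendola, Manna and Ricioppo [AMR24] model this by describing a set $\mathbf U$ of tuples, called a *unit*, through the most specific formula that its members share. Adding a tuple to $\mathbf U$ may weaken that formula. The formulas so obtained, ordered by generality, form the *expansion graph* of $\mathbf U$.

Amendola, Cofone, Manna and Ricioppo [ACMR25] study how to compare two tuples without building this graph. Their tasks SIM, PREC and INC ask whether the tuples lie in the same node, whether the first lies strictly below the second, and whether they are incomparable. A fourth task, ESS, asks whether a tuple has every property shared by $\mathbf U$. Their main result determines the complexity of these tasks.

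### 1.2 Working Example

Let $a$ and $b$ lie on directed cycles of lengths 2 and 3, in which every arc carries both labels $\mathsf h_1$ and $\mathsf h_2$. Let $t_1$ lie on an $\mathsf h_1$-cycle of length $r_1$ on which $\mathsf h_2$ holds for all pairs of nodes, loops included. Let $t_2$ lie on a similar cycle of length $r_2$, with the labels exchanged. The four cycles are disjoint, and $\mathbf U=\{\langle a\rangle,\langle b\rangle\}$.

Each of $a$, $b$ and $t_2$ lies on a closed $\mathsf h_1$-walk of length 6. So $t_1$ can have all their common properties only if $r_1$ divides 6. Conversely, a connected formula true of $a$ and $b$ gives each of its variables a position modulo 2 and modulo 3, hence modulo 6. It is therefore true of $t_1$ whenever $r_1$ divides 6.

This test ignores $r_2$, and the symmetric test ignores $r_1$. Thus $t_1$ and $t_2$ share a node for $(r_1,r_2)=(3,6)$, the first precedes the second for $(6,4)$, and they are incomparable for $(4,5)$. Our reduction is this example in two dimensions.

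### 1.3 Motivation

The proof in [ACMR25] first shows that ESS is hard, by a reduction from 3-colorability and another from the product homomorphism problem. Three further reductions carry hardness to SIM, PREC and INC. They duplicate and mark constants, modify the summaries, and decompose formulas. The reduction for PREC stores two instances in different positions of a tuple, so it requires arity at least two. The example suggests controlling both directions of the comparison directly, which makes these steps unnecessary.

### 1.4 Contribution

We reprove the classification (Theorem 5.1) under the same three assumptions as [ACMR25], which are recalled in Section 3.3. The proof uses no lemma of [ACMR25] or [AMR24] without proving it, and no hardness result about products.

All eight lower bounds come from one construction (Lemma 6.4). They hold for every fixed arity, with no ontology and with the whole dataset as every summary. In particular, they cover the open unary case of PREC. When the size of the unit is bounded, one tuple already makes the three navigation tasks hard, whereas [ACMR25] uses two tuples, or four for PREC.

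Appendix A recovers the bounds of [ACMR25] for computing characterizations. The main proof does not depend on it.

## 2. Preliminaries

### 2.1 Structures, Knowledge Bases and Formulas

A *term* is a constant or a variable. A *structure* $S$ is a set of relational atoms, and $\mathbb D_S$ is its set of terms. There is a special unary predicate $\top$, and $S^\top=S\cup\{\top(t):t\in\mathbb D_S\}$. A *dataset* is a finite nonempty structure without variables. A *homomorphism* from $S$ to $S'$ is a map on terms that **fixes every constant** and sends atoms of $S$ to atoms of $S'$.

A *knowledge base* $K=(D,O)$ consists of a dataset and an ontology. The set of atoms it entails is $\mathit{ent}(K)$, which equals $D$ when $O=\emptyset$.

A *formula* $\varphi$ has the form $x_1,\dots,x_n\leftarrow S$ with $n\ge1$. Its *body* $S$ is a finite structure. Its *head* $x_1,\dots,x_n$ is a sequence of variables of $S$, possibly with repetitions, which are called *free*. We write $\varphi\to\varphi'$ if some homomorphism between the bodies sends head to head. Two formulas are *equivalent* if each maps to the other. The *core* of $\varphi$ is a minimal subformula equivalent to $\varphi$, and it is unique up to isomorphism.

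### 2.2 Computational Complexity

Hardness refers to polynomial-time many-one reductions. The class DP consists of the languages $L_1\setminus L_2$ with $L_1,L_2\in\mathsf{NP}$. Equivalently, it is the closure of $\mathsf{NP}\cup\mathsf{coNP}$ under intersection. The class DEXP is obtained in the same way from NEXP.

## 3. Framework Overview

The definitions in this section are those of [AMR24, ACMR25].

### 3.1 Units, Summaries and the Explanation Language

An $n$-ary *unit* is a finite nonempty set of $n$-tuples of constants. A *selective knowledge base* is a pair $\mathcal S=(K,\varsigma)$. The *selector* $\varsigma$ assigns to each tuple $\tau$ a dataset $\varsigma(\tau)\subseteq\mathit{ent}(K)^\top$, its *summary*, which mentions all constants of $\tau$ and satisfies $\varsigma(\tau)=\varsigma(\tau)^\top$. We omit $\mathcal S$ from the notation when it is clear.

An atom is *linked* to a variable $x$ if it starts a chain of atoms in which consecutive atoms share a term and the last one contains $x$. A formula is *nearly connected* if each of its atoms is linked, within the body, to a free variable.

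A *match* of $\varphi$ at $\tau$ is a homomorphism from the body of $\varphi$ to $\varsigma(\tau)$ that sends the head to $\tau$. Let $\mathit{inst}(\varphi)$ be the set of tuples at which $\varphi$ has a match. By composition,
$$\varphi\to\varphi'\quad\text{implies}\quad \mathit{inst}(\varphi')\subseteq\mathit{inst}(\varphi).\tag{1}$$

### 3.2 Characterizations and Essential Expansions

An *explanation* of $\mathbf U$ is a nearly connected formula $\varphi$ with $\mathbf U\subseteq\mathit{inst}(\varphi)$. A *characterization* is an explanation to which every explanation maps. Lemma 6.1 shows, from the definitions alone, that one always exists.

All characterizations of $\mathbf U$ are equivalent, so they have the same core, $\mathit{core}(\mathbf U)$. The *essential expansion* of $\mathbf U$ is $\mathit{ess}(\mathbf U)=\mathit{inst}(\mathit{core}(\mathbf U))$. By (1), it equals $\mathit{inst}(\chi)$ for any characterization $\chi$, and
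$$\tau\in\mathit{ess}(\mathbf U)\iff\text{every explanation of }\mathbf U\text{ has a match at }\tau.\tag{2}$$

### 3.3 Reasoning Tasks and Computational Assumptions

Given $\mathcal S$, $\mathbf U$ and $\tau\notin\mathbf U$, the task ESS asks whether $\tau\in\mathit{ess}(\mathbf U)$. Tasks are studied under three cumulative assumptions.

1. *Broad:* all predicates have arity at most a fixed $\omega\ge1$, and both $\mathit{ent}(K)$ and $\varsigma(\tau)$ are computable in polynomial time.
2. *Medium:* moreover, $m=|\mathbf U|$ is bounded by a constant.
3. *Handy:* moreover, every summary has $O\big((\log_2|\mathbb D_{\mathit{ent}(K)}|)^{1/(m+1)}\big)$ constants.

The tasks of the next section add one tuple to the unit. For them, exactly as in [ACMR25], the handy bound is read with $m=|\mathbf U|+1$.

## 4. Navigating Taxonomic Expansions

### 4.1 Navigation Tasks

The input consists of $\mathcal S$, a unit $\mathbf U$, and two distinct tuples $\tau,\tau'\notin\mathbf U$ of the same arity as $\mathbf U$. Write $\tau\preceq\tau'$ if $\mathit{core}(\mathbf U\cup\{\tau'\})\to\mathit{core}(\mathbf U\cup\{\tau\})$.

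- SIM asks whether $\tau\preceq\tau'$ and $\tau'\preceq\tau$.
- PREC asks whether $\tau\preceq\tau'$ and $\tau'\not\preceq\tau$.
- INC asks whether $\tau\not\preceq\tau'$ and $\tau'\not\preceq\tau$.

### 4.2 Reformulation via Essential Expansions

The following observation comes from [ACMR25].

**Proposition 4.1.** *We have $\tau\preceq\tau'$ if, and only if, $\tau\in\mathit{ess}(\mathbf U\cup\{\tau'\})$.*

*Proof.* Let $\chi$ and $\chi'$ characterize $\mathbf U\cup\{\tau\}$ and $\mathbf U\cup\{\tau'\}$, so that $\tau\preceq\tau'$ means $\chi'\to\chi$. If $\chi'\to\chi$, then $\tau\in\mathit{inst}(\chi')$ by (1). If $\tau\in\mathit{inst}(\chi')$, then $\chi'$ explains $\mathbf U\cup\{\tau\}$, and so $\chi'\to\chi$. ∎

## 5. Overview of the Computational Results

### 5.1 Organization of the Results

**Theorem 5.1.** *The four decision tasks have the following complexity.*

| Problem | Broad | Medium | Handy |
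|---|---|---|---|
| ESS | NEXP-complete | NP-complete | in P |
| SIM | NEXP-complete | NP-complete | in P |
| PREC | DEXP-complete | DP-complete | in P |
| INC | coNEXP-complete | coNP-complete | in P |

*The lower bounds hold for units of any fixed arity $k\ge1$, with an empty ontology, four binary predicates besides $\top$, and the selector that returns the whole dataset. In the medium case they hold for any fixed $|\mathbf U|\ge2$ for ESS, and for any fixed $|\mathbf U|\ge1$ for the other tasks.*

Section 6 builds the reduction and proves the first row. Section 7 deduces the other three.

### 5.2 Positioning within the Literature

The table is due to [ACMR25], which builds on [AMR24]. The navigation tasks already appear in the preprint [AMR23]. Our upper bounds follow the plan of [ACMR25]. Lemma 6.1 is the classical product construction [Plo70, Wil10], adapted to this framework in [AMR24]. We define it through its projections, which avoids a separate treatment of "cloned" atoms.

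Viewing a tiling as a homomorphism from a product is an idea of Willard [Wil10] and of ten Cate and Dalmau [tCD12, tCD15]. The latter address the cells in binary, use predicates for each carry position, and then reduce to a fixed schema. Products of cycles of prime length are a known source of exponentially large formulas [tCDFL23, ACMR25]. We combine these two ideas by addressing cells with residues, so there are no carries and the schema is fixed from the start.

Self-loops as neutral factors, and disjoint vocabularies for two instances, both occur in [ACMR25]. Here each of the two compared tuples is neutral for the vocabulary of the other, which lets one construction serve every task. The original reductions for unary ESS use only one binary predicate. That feature is not part of the classification as stated, and we do not reproduce it.

## 6. Computing Characterizations and Essential Expansions

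### 6.1 Product Characterizations

Let $\mathbf U=\{\tau_1,\dots,\tau_m\}$ and $S_i=\varsigma(\tau_i)$. Take a variable $y_d$ for each $d\in\mathbb D_{S_1}\times\dots\times\mathbb D_{S_m}$. Let $\pi_i$ send $y_d$ to $d_i$ and fix all constants. Among the atoms formed from these variables and from constants, let
$$\Phi=\{\alpha:\ \pi_i(\alpha)\in S_i\text{ for all }i\}.$$
This set is finite, because its constants and predicates occur in $S_1$.

Define the formula $\chi(\mathbf U)$ as follows. Its $j$-th head variable is $y_{(\tau_1[j],\dots,\tau_m[j])}$. Its body consists of the atoms linked, within $\Phi$, to a head variable. The body contains $\top(y)$ for each head variable $y$, since $S_i=S_i^\top$.

**Lemma 6.1.** *The formula $\chi(\mathbf U)$ characterizes $\mathbf U$.*

*Proof.* It is nearly connected, and $\pi_i$ is a match at $\tau_i$. Let $\varphi$ be any explanation, with a match $g_i$ at each $\tau_i$. Let $g$ fix constants and send each variable $x$ of $\varphi$ to $y_{(g_1(x),\dots,g_m(x))}$. Since $\pi_i\circ g=g_i$, the map $g$ sends the body of $\varphi$ into $\Phi$. It also sends head to head and chains to chains, so its image lies in $\chi(\mathbf U)$. ∎

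### 6.2 The Gadget for the Lower Bounds

A *domino system* $(T,H,V)$ is a finite set of tiles with two relations $H,V\subseteq T\times T$. A *tiling* of the torus $\mathbb Z_N^2$ is a map $f:\mathbb Z_N^2\to T$ such that, for all $z$,
$$(f(z),f(z+(1,0)))\in H\qquad\text{and}\qquad(f(z),f(z+(0,1)))\in V.$$
We use the standard encoding of computations by tilings.

**Fact 6.2** ([BGG97, Theorem 6.1.2]; see also [Tob00, Section 3.1]). *Let $L$ be accepted by a nondeterministic one-tape Turing machine in time and space $b(n)\ge2n$. There are a domino system and a linear-time map from words $w$ of length $n$ to sequences of tiles $u_0,\dots,u_{n-1}$ with the following property. For every $N>b(n)+2$, we have $w\in L$ if, and only if, some tiling $f$ of $\mathbb Z_N^2$ satisfies $f(i,0)=u_i$ for all $i<n$.*

The initial row can be stored in the tiles. A *rooted system* $\mathcal T=(T,H,V,t)$ has a distinguished tile $t$. We say that $\mathcal T$ *tiles* $\mathbb Z_N^2$ if some tiling places $t$ at the origin.

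**Lemma 6.3.** *For $L$ and $b$ as above, one can compute in polynomial time, from a nonempty word $w$, a rooted system $\mathcal T$ such that for every $N>b(|w|)+2$, the system $\mathcal T$ tiles $\mathbb Z_N^2$ if, and only if, $w\in L$.*

*Proof.* For each $i<n$, add a new copy $\hat u_i$ of $u_i$. Put a pair of tiles in $H$, or in $V$, whenever the pair of their originals is there. Then, for each $i<n-1$, delete from $H$ all pairs $(\hat u_i,a)$ with $a\ne\hat u_{i+1}$. The root is $\hat u_0$.

A tiling as in Fact 6.2 becomes a rooted one when we put $\hat u_i$ at $(i,0)$ for each $i<n$. Conversely, a rooted tiling must have $\hat u_i$ at $(i,0)$, and replacing all copies by their originals gives a tiling as in Fact 6.2. ∎

**The construction.** Fix an arity $k\ge1$. Take two rooted systems $\mathcal T_j=(T_j,H_j,V_j,t_j)$, for $j=1,2$, and pairwise coprime positive integers $q_1,\dots,q_m$, with $m\ge1$. Put $N=q_1\cdots q_m$. Form $m+2$ *blocks* on pairwise disjoint sets of constants, interpreting four binary predicates as follows.

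| Block | Constants | $\mathsf h_1$ | $\mathsf v_1$ | $\mathsf h_2$ | $\mathsf v_2$ | Root |
|---|---|---|---|---|---|---|
| $A_i$ | a copy of $\mathbb Z_{q_i}^2$ | right | up | right | up | the origin $o_i$ |
| $B_1$ | $T_1$ | $H_1$ | $V_1$ | $T_1\times T_1$ | $T_1\times T_1$ | $t_1$ |
| $B_2$ | $T_2$ | $T_2\times T_2$ | $T_2\times T_2$ | $H_2$ | $V_2$ | $t_2$ |

Here "right" consists of the pairs $(z,z+(1,0))$, and "up" of the pairs $(z,z+(0,1))$.

Let $D$ be the union of the blocks, with $\top$ added on every constant. Let $K=(D,\emptyset)$, and let every summary be $D$. Writing $\bar r$ for the $k$-tuple $\langle r,\dots,r\rangle$, put
$$\mathbf U=\{\bar o_1,\dots,\bar o_m\},\qquad\sigma_1=\bar t_1,\qquad\sigma_2=\bar t_2.$$

**Lemma 6.4.** *For $j=1,2$, we have $\sigma_j\in\mathit{ess}(\mathbf U\cup\{\sigma_{3-j}\})$ if, and only if, $\mathcal T_j$ tiles $\mathbb Z_N^2$.*

*Proof.* By symmetry, let $j=1$. No atom of $D$ meets two blocks. Hence a match of a nearly connected formula at $\bar r$ takes all its values in the block of $r$.

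($\Rightarrow$) Consider the nearly connected formula that describes the torus:
$$\psi\;=\;y_{(0,0)},x_2,\dots,x_k\leftarrow\bigwedge_{z\in\mathbb Z_N^2}\big(\mathsf h_1(y_z,y_{z+(1,0)})\wedge\mathsf v_1(y_z,y_{z+(0,1)})\big)\wedge\bigwedge_{\ell=2}^k\top(x_\ell).$$
It has the match $y_z\mapsto z\bmod q_i$ at $\bar o_i$, and the match $y_z\mapsto t_2$ at $\sigma_2$. In both cases each $x_\ell$ goes to the root. So $\psi$ explains $\mathbf U\cup\{\sigma_2\}$, and by (2) it has a match $g$ at $\sigma_1$. This match stays in $B_1$, so $z\mapsto g(y_z)$ is a tiling with $t_1$ at the origin.

($\Leftarrow$) Let $f$ be a tiling with $t_1$ at the origin, and let $\varphi$ explain $\mathbf U\cup\{\sigma_2\}$. The formula $\varphi$ has no constants: its matches at $\bar o_1$ and at $\sigma_2$ would place such a constant in both $A_1$ and $B_2$.

Let $g_i$ be a match of $\varphi$ at $\bar o_i$. By the Chinese remainder theorem, each variable $x$ of $\varphi$ has a unique position $z(x)\in\mathbb Z_N^2$ with
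$$z(x)\equiv g_i(x)\pmod{q_i}\qquad\text{for all }i.$$
The following equations hold modulo every $q_i$, and therefore modulo $N$:

- $z(x)=(0,0)$ for each free variable $x$;
- $z(x')=z(x)+(1,0)$ for each atom $\mathsf h_1(x,x')$ of $\varphi$;
- $z(x')=z(x)+(0,1)$ for each atom $\mathsf v_1(x,x')$ of $\varphi$.

Thus $x\mapsto f(z(x))$ sends the head to $\sigma_1$ and preserves the $\mathsf h_1$- and $\mathsf v_1$-atoms. The remaining atoms use $\mathsf h_2$, $\mathsf v_2$ or $\top$, which hold everywhere on $T_1$. So $\varphi$ has a match at $\sigma_1$, and (2) gives the claim. ∎

*Remark.* Repeating the root is only a convenience. One can instead use the tuples $\langle r,c_2,\dots,c_k\rangle$, where the $c_\ell$ are distinct new constants occurring only under $\top$. In an explanation, each head variable after the first then occurs only in its own $\top$-atom, and the proof applies to the remaining atoms.

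It remains to choose the moduli. This is the only step in which the medium and broad cases differ.

**Proposition 6.5.** *Fix $k\ge1$ and $L_1,L_2\in\mathsf{NEXP}$. From a nonempty word $w$, one can compute in polynomial time an input $(\mathcal S,\mathbf U,\sigma_1,\sigma_2)$ of the above form such that*
$$\sigma_j\in\mathit{ess}(\mathbf U\cup\{\sigma_{3-j}\})\iff w\in L_j\qquad(j=1,2).$$
*If $L_1,L_2\in\mathsf{NP}$, then $|\mathbf U|$ can be any prescribed constant $m\ge1$.*

*Proof.* Let $b(n)\ge 2n$ bound the time and space of one-tape machines for both languages. Obtain $\mathcal T_1$ and $\mathcal T_2$ from Lemma 6.3.

- For NP, take a polynomial $p$ with $p(n)>b(n)+2$. Put $q_1=p(|w|)$ and $q_2=\dots=q_m=1$.
- For NEXP, take a polynomial $p$ with $2^{p(n)}>b(n)+2$. Put $m=p(|w|)$, and let $q_1,\dots,q_m$ be the first $m$ primes. Then $N\ge2^m$, while $q_m=O(m\log m)$ by Chebyshev's bound.

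In both cases the blocks can be written in polynomial time, and $N>b(|w|)+2$. Lemmas 6.3 and 6.4 give the equivalence. ∎

The empty word does not affect hardness, and we disregard it below.

### 6.3 Essential Expansion (ESS problem)

*Proof of Theorem 5.1 for ESS.* For the upper bounds, let $s$ be the largest number of constants in the summaries of the input tuples. The set $\Phi$ of Section 6.1 has at most $s^m$ variables and $s$ constants. So $\chi(\mathbf U)$ is obtained by testing at most $|S_1|(s^m+s)^\omega$ atoms and running a graph search. This takes exponential time in the broad case, and polynomial time when $m$ is bounded.

By Lemma 6.1, $\tau\in\mathit{ess}(\mathbf U)$ exactly when $\chi(\mathbf U)$ has a match at $\tau$. Guessing the match gives membership in NEXP and NP, respectively. In the handy case, the number of candidate maps is at most
$$s^{s^m}\le2^{s^{m+1}}\le|\mathbb D_{\mathit{ent}(K)}|^{O(1)},$$
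so all of them can be tried in polynomial time.

For the lower bounds, apply Proposition 6.5 with $L_1=L_2=L$, where $L$ is any language in NEXP or in NP. The map $w\mapsto(\mathcal S,\mathbf U\cup\{\sigma_2\},\sigma_1)$ reduces $L$ to ESS, with a unit of $m+1$ tuples. ∎

## 7. Deciding and Classifying the Navigation Tasks

*Proof of Theorem 5.1 for SIM, PREC and INC.* Let $E_1$ be the set of inputs with $\tau\preceq\tau'$, and $E_2$ the set of those with $\tau'\preceq\tau$. Then
$$\mathrm{SIM}=E_1\cap E_2,\qquad\mathrm{PREC}=E_1\setminus E_2,\qquad\mathrm{INC}=\overline{E_1\cup E_2}.$$

By Proposition 4.1, membership in $E_j$ is an instance of ESS with $|\mathbf U|+1$ tuples. So $E_1$ and $E_2$ lie in NEXP, NP or P, according to the assumption. These classes are closed under union and intersection, and P is also closed under complement. This gives all the upper bounds.

For the lower bounds, use the map of Proposition 6.5 with $\tau=\sigma_1$ and $\tau'=\sigma_2$. By Proposition 4.1, it sends $w$ into $E_j$ exactly when $w\in L_j$. The same map therefore reduces
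$$L_1\cap L_2\ \text{ to SIM},\qquad L_1\setminus L_2\ \text{ to PREC},\qquad\overline{L_1\cup L_2}\ \text{ to INC}.$$
As $L_1$ and $L_2$ range over NEXP, these three languages range over all of NEXP, DEXP and coNEXP. As $L_1$ and $L_2$ range over NP, they range over all of NP, DP and coNP, and the unit has any prescribed size $m\ge1$. The other restrictions in the theorem hold by construction. ∎

## 8. Conclusions and Future Work

Comparing two tuples in an expansion graph amounts to two membership tests, and one small dataset lets those tests simulate two unrelated computations. A single torus accommodates polynomially long computations, and polynomially many coprime tori accommodate exponentially long ones. This yields all the lower bounds of the classification, including those for unary PREC. We have not examined predicates of unbounded arity, or the least number of predicates for which the navigation tasks remain hard.

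## Appendix A. Canonical and Core Characterizations

Two functional tasks are also treated in [ACMR25]. The task CORE computes $\mathit{core}(\mathbf U)$, and CAN computes the *canonical characterization* of [AMR23, AMR24]. In our notation, the latter results from the construction of Section 6.1 when the non-free variables of the form $y_{(c,\dots,c)}$ are left out. The proof of Lemma 6.1 still applies, with $g$ using the constant $c$ in place of an omitted variable.

**Proposition A.1.**

1. *In the broad case, CAN is in $F\mathsf{PSPACE}$, CORE is in $F\mathsf{EXP}^{\mathsf{NP}}$, and neither is in $F\mathsf P^{\mathsf{PH}}$. Here $F\mathsf{PSPACE}$ does not count the output tape.*
2. *In the medium case, CAN is in $F\mathsf P$ and CORE is in $F\mathsf P^{\mathsf{NP}}$. Unless $\mathsf P=\mathsf{NP}$, CORE is not in $F\mathsf P$.*
3. *In the handy case, both tasks are in $F\mathsf P$.*

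In [ACMR25], the lower bound in item 2 assumes $\mathsf{NP}\ne\mathsf{coNP}$.

*Proof.* **Upper bounds.** A candidate atom has a description of polynomial length, and its projections can be tested in polynomial time. Being linked to the head is a reachability question on such descriptions, so it is decidable in polynomial space by Savitch's theorem. Enumerating the candidates solves CAN in polynomial space. For bounded $m$, the count in Section 6.3 gives polynomial time.

For CORE, apply the usual minimization [CM77] to $\chi(\mathbf U)$: delete an atom whenever the formula maps to what remains, until no deletion is possible. Each test is an NP query in the size of the formula. In the handy case, a test has at most $(s^m+s)^{s^m}=2^{O(s^{m+1})}$ candidate maps, which is polynomially many.

**Broad lower bound.** Use the unit $\mathbf U$ of Section 6.2, with the first $m$ primes and any two fixed rooted systems. Let $\chi$ be equivalent to a characterization of $\mathbf U$. Since the formula $\psi$ of Lemma 6.4 explains $\mathbf U$, some $g$ witnesses $\psi\to\chi$.

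Composing $g$ with a match of $\chi$ at $\bar o_i$ gives a match of $\psi$ there. This match must send $y_z$ to $z\bmod q_i$, because successors in $A_i$ are unique. So $g(y_z)=g(y_{z'})$ forces $z=z'$, and $\chi$ has at least $N^2\ge4^m$ terms. The input has size polynomial in $m$, whereas functions in $F\mathsf P^{\mathsf{PH}}$ have outputs of polynomial length.

**Medium lower bound.** We use the familiar link between cores and 3-colorability (see [CM77, FKP05]). Given a simple graph $G$, add a disjoint triangle, and encode all edges in both directions by a predicate $\mathsf e$. Add a root $r$, with $\mathsf e(r,v)$ for every vertex $v$. Call this block $A$, and add a second block $\{\mathsf e(c,c)\}$. Close under $\top$, take the whole dataset as every summary, and let $\mathbf U=\{\langle r\rangle,\langle c\rangle\}$.

Read $A^\top$ as a constant-free formula $\theta$ with free variable $r$. It explains $\mathbf U$. As in Lemma 6.4, every explanation is constant-free and has a match inside $A^\top$, so $\theta$ characterizes $\mathbf U$.

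If $G$ is 3-colorable, the core of $\theta$ is the part induced by $r$ and the triangle. Conversely, suppose that the core has four variables. The vertices of $G$ then map to the three non-free ones, because $r$ has no incoming arc. This is a 3-coloring, because $\theta$ has no loops. Counting the variables of $\mathit{core}(\mathbf U)$ thus decides 3-colorability, which is NP-complete [GJS76]. ∎
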